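\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf A short proof for sliced Latin hypercube designs with arbitrary run sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced Latin hypercube design is stratified in every factor, both as a whole and within each slice.
Xu, He, Duan and Wang showed that a greedy algorithm produces such a design for any prescribed slice sizes.
We give a short, direct and self-contained proof of their theorem.
One comparison of lengths shows that the largest available point is always an admissible choice, so the algorithm cannot get stuck.
\end{abstract}

\section{Introduction}
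\label{sec:intro}

Latin hypercube designs, introduced by \citet{mckay1979}, are a standard way to choose the inputs of a computer experiment.
In such a design with $n$ runs, every factor takes one value in each interval $((r-1)/n,r/n]$, $r=1,\ldots,n$.
\citet{qian2012} introduced sliced Latin hypercube designs, whose runs fall into groups that are themselves Latin hypercube designs.
A group, or slice, can then be given to one computer or to one level of a qualitative factor.

Slices of unequal sizes are harder to arrange, because their strata need not line up with those of the whole design.
\citet{kong2018} allowed any sizes without requiring the whole design to be a Latin hypercube.
\citet{xu2018} kept this requirement and allowed two different sizes.
\citet{xu2019} removed the restriction on sizes with a greedy algorithm, which \citet{zhang2019} adapted to the search for space-filling designs.
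The difficulty in the theorem of \citet{xu2019} is to show that the algorithm always has a point to choose.

We prove that theorem, for the same algorithm and all slice sizes, by naming such a point.
The algorithm asks for the smallest available point that is admissible, and we show that the \emph{largest} available point is always admissible.
The argument takes one paragraph and uses no outside result.

The ingredients have precedents.
Greedy matching of points to intervals was studied by \citet{glover1967} and \citet{lipski1981}.
Looking back to the last unused moment, and comparing the demand since then with the elapsed time, is the classical way to analyze deadline-driven scheduling \citep{liu1973}, and we borrow that idea.
Our Lemma~\ref{lem:length} is a geometric form of Lemma~1 of \citet{xu2019}, and is proved afresh.

Section~\ref{sec:con} states the algorithm and the results.
Section~\ref{sec:comp} compares the proof with earlier arguments, and Section~\ref{sec:conc} concludes.
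The proofs are in the Appendix.

\section{Construction}
\label{sec:con}

Fix positive integers $p$ and $n_1,\ldots,n_t$, and put $n=n_1+\cdots+n_t$.
Write $x_u=(u-1/2)/n$ for $u=0,\ldots,n+1$.
The algorithm of \citet{xu2019} distributes the labels $1,\ldots,n$ among sets $G_1,\ldots,G_t$ as follows.
We write $S$ for the \emph{pool} of available labels, whose successive states they denote by $S_{i,j}$.

\begin{itemize}
\item[Step 1:] Start with $S,G_1,\ldots,G_t$ empty.
\item[Step 2:] At stage $i=1,\ldots,n$, first put $i$ into $S$.
Then, for each $k$ with
\begin{equation}
\label{eq:due}
\lceil n_kx_{i+1}\rceil-\lceil n_kx_i\rceil=1,
\end{equation}
in increasing order of $k$, move from $S$ to $G_k$ the smallest $u\in S$ with
\begin{equation}
\label{eq:adm}
\lceil n_kx_u\rceil=\lceil n_kx_i\rceil.
\end{equation}
\item[Step 3:] Form each of the $p$ columns by stacking $t$ blocks, the $k$th of which lists $\{x_u:u\in G_k\}$ in uniformly random order.
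All these orders are independent.
\end{itemize}

Step~2 has a geometric meaning.
Call $((r-1)/n_k,r/n_k]$, $r=1,\ldots,n_k$, the \emph{bins} of slice $k$.
Bins of different slices are counted separately even if they coincide, so there are $n$ bins in all.
A bin is \emph{due} at stage $i$ if its right endpoint lies in $[x_i,x_{i+1})$.
Since $x_1\le 1/n_k$ and $1<x_{n+1}$, every bin is due at exactly one stage.
The left side of \eqref{eq:due} counts the integers $r$ in $[n_kx_i,n_kx_{i+1})$, a subinterval of $(0,n_k+1)$ of length at most one.
It therefore equals $1$ if a bin $B$ of slice $k$ is due at stage $i$, and $0$ otherwise.
In the first case $B$ has index $r=\lceil n_kx_i\rceil$, so \eqref{eq:adm} says that $x_u\in B$.
Thus Step~2 is the following rule.

\begin{itemize}
\item[(R)] At stage $i$, the label $i$ enters the pool.
Then each bin $B$ due at this stage, in turn, takes for its slice the smallest label $u$ in the pool with $x_u\in B$.
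\end{itemize}

\begin{example}
Let $(n_1,n_2,n_3)=(4,2,1)$, so that $n=7$ and $x_u=(2u-1)/14$.
The seven turns are listed below.
\begin{center}
\begin{tabular}{ccccc}
Stage & Slice & Bin & Pool & Label taken\\
\hline
2 & 1 & $(0,1/4]$   & $\{1,2\}$   & 1\\
4 & 1 & $(1/4,1/2]$ & $\{2,3,4\}$ & 3\\
4 & 2 & $(0,1/2]$   & $\{2,4\}$   & 2\\
5 & 1 & $(1/2,3/4]$ & $\{4,5\}$   & 5\\
7 & 1 & $(3/4,1]$   & $\{4,6,7\}$ & 6\\
7 & 2 & $(1/2,1]$   & $\{4,7\}$   & 7\\
7 & 3 & $(0,1]$     & $\{4\}$     & 4
\end{tabular}
\end{center}
The result is $G_1=\{1,3,5,6\}$, $G_2=\{2,7\}$ and $G_3=\{4\}$.
The last turn illustrates the proof.
The largest label in the pool is $4$, and the bins that took $5$, $6$ and $7$ lie in $(x_4,x_8)=(1/2,15/14)$.
This interval is too short to contain a fourth bin, so the current bin must reach back to $x_4$.
\end{example}

The next statement sharpens Proposition~1 of \citet{xu2019}, which asserts that some label in the pool satisfies \eqref{eq:adm}.

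\begin{proposition}
\label{pro:largest}
Whenever a bin $B$ has its turn, the pool is nonempty and its largest label $q$ satisfies $x_q\in B$.
Hence Step~2 can always be completed.
\end{proposition}

The main theorem follows at once.

\begin{theorem}[\citealp{xu2019}, Theorem~1]
\label{the:slhd}
For all positive integers $p,n_1,\ldots,n_t$, Steps~1--3 produce a design in which every column has the following properties:
(i) its entries are $1/(2n),3/(2n),\ldots,(2n-1)/(2n)$ in some order;
(ii) for $k=1,\ldots,t$, its $k$th block has $n_k$ entries, exactly one in each interval $((r-1)/n_k,r/n_k]$, $r=1,\ldots,n_k$.
\end{theorem}

\begin{remark}
The proof never uses the order of the turns within a stage, so any order may be used.
It also applies to rule (R) for any points $x_0\le 0<x_1<\cdots<x_n\le 1<x_{n+1}$ such that
\begin{equation}
\label{eq:room}
(x_a,x_b)\text{ contains at most }b-a-1\text{ bins whenever }0\le a<b\le n+1.
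\end{equation}
Indeed, the case $(a,b)=(0,1)$ makes every bin due at some stage, and the case $(a,b)=(q,i+1)$ is the only other use of the spacing.
By Lemma~\ref{lem:length}, condition \eqref{eq:room} holds for $x_u=u/n$, so the same proof validates Step~2 of \citet{zhang2019}.
Condition \eqref{eq:room} is the familiar interval form of the condition of \citet{hall1935}.
It is also necessary for a slicing to exist, since the bins inside $(x_a,x_b)$ need distinct points among $x_{a+1},\ldots,x_{b-1}$.
\end{remark}

\section{Comparison of proofs}
\label{sec:comp}

The only earlier proof of Theorem~\ref{the:slhd} that we know is that of \citet{xu2019}.
It examines the pool at the start of a stage, and so has to provide for all the $\delta_i$ bins due at stage $i$ together.
Its parts are:
\begin{itemize}
\item[(a)] a counting lemma for ceiling functions, proved in two cases;
\item[(b)] a calculation with fractional parts, showing that the pool has at least $\delta_i$ labels;
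\item[(c)] a sorting of the due bins so that their sets of labels are nested;
\item[(d)] a proof by contradiction that the $j$th sorted bin has at least $\delta_i-j+1$ available labels, with separate counts for the earlier stages and the current one;
\item[(e)] a passage from these bounds to success in the order used by Step~2, which need not be the sorted order.
\end{itemize}

We examine the pool at the turn of a single bin and look only at its largest label.
All previous turns are then treated alike, whatever their stage.
Part (a) becomes a comparison of lengths.
From (d) we keep the observation that a bin which passes over an available smaller label cannot contain its point.
Parts (b), (c) and (e) disappear, as does the family of bounds in (d).
In particular, the nonemptiness of the pool needs no separate argument.

One could also assemble a proof from matching theory.
That route needs the same count of bins, and in addition Hall's theorem, a reduction of Hall's condition to intervals, and an optimality theorem for the greedy rule of the kind proved by \citet{glover1967}.
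The proof below needs only the count.

\section{Conclusion}
\label{sec:conc}

The algorithm of \citet{xu2019} succeeds because the bins already served leave no room for the current bin to the right of the largest available point.
This gives their theorem in full, and shows that it depends neither on the order of the turns within a stage nor on centering the equally spaced points in their strata.

\appendix
\section*{Appendix}
\subsection*{Proofs}

\begin{lemma}
\label{lem:length}
An open interval of length $L>0$ contains fewer than $nL$ bins.
\end{lemma}

\begin{proof}
The bins of slice $k$ are disjoint and closed on the right, so those inside the open interval have total length less than $L$.
Each has length $1/n_k$, so there are fewer than $n_kL$ of them.
Sum over $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:largest}]
Consider the turn of $B$, at stage $i$, all earlier turns having been completed.
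Let $q$ be the largest element of $S\cup\{0\}$, and let $I=(x_q,x_{i+1})$.
This interval has length $(i-q+1)/n$, so by Lemma~\ref{lem:length} it contains at most $i-q$ bins.
The labels $q+1,\ldots,i$ have been taken by $i-q$ different earlier bins, and each of these bins lies in $I$.
Indeed, the bin that took $u>q$ contains $x_u$, and it ends before $x_{i+1}$ because it was due by stage $i$.
It does not contain $x_q$: if $q=0$, then $x_q$ is in no bin, and if $q>0$, then $q$ was in the pool at that time and would have been preferred to $u$.
Hence $I$ contains no further bin, and so $B\not\subseteq I$.
But the right endpoint of $B$ lies in $[x_i,x_{i+1})\subseteq[x_q,x_{i+1})$.
Therefore $x_q\in B$.
In particular $q\ne0$, so $q\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:slhd}]
By Proposition~\ref{pro:largest}, each of the $n$ bins takes one label $u$, and contains the point $x_u$.
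No label is taken twice, so $G_1,\ldots,G_t$ partition $\{1,\ldots,n\}$, which gives (i).
The $k$th block consists of the points taken by the $n_k$ disjoint bins of slice $k$, which gives (ii).
\end{proof}

\end{document}
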